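# Multi-Objective Submodular Optimization: Sharp Approximation Thresholds for Biased Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The biased expectation $\mu_s$ aggregates $d$ submodular objectives into one criterion, which is risk-averse for $s<0$ and risk-seeking for $s>0$. Malherbe and Scaman (2022) maximize it greedily, as a proxy for quantiles. We determine how well it can be maximized by any efficient algorithm. For $s<0$, the optimal ratio is $-\frac1\theta\ln\big(\frac1e+(1-\frac1e)e^{-\theta}\big)$, where $\theta$ is $|s|$ times the largest value of a single element. The greedy algorithm misses this ratio. We attain it with a cooling schedule, under cardinality and matroid constraints. As a consequence, we obtain the exact approximability of worst-case submodular maximization when single elements are small. For $s>0$, the answer depends on the running time. Under the randomized Exponential Time Hypothesis, and up to factors $d^{\varepsilon}$, the optimal ratio is $d^{-e/(2e-1)}\approx d^{-0.613}$ in polynomial time and $d^{-1/2}$ in quasi-polynomial time.

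## 1. Introduction

In sensor placement, summarization and influence maximization, one set often has to serve many monotone submodular objectives $F_1,\dots,F_d$. Their average can be maximized within a factor $1-1/e$ (Nemhauser et al., 1978), and no better unless P = NP (Feige, 1998). Their minimum cannot be approximated at all (Krause et al., 2008). Malherbe and Scaman (2022) interpolate between these criteria with the *biased expectation*
$$\mu_s(x)=\frac1s\ln\Big(\frac1d\sum_{i=1}^d e^{sx_i}\Big),$$
and maximize it with a greedy algorithm, SOFTSAT. For $s<0$, their ratio vanishes as the average-case optimum grows. For $s>0$, the ratio they indicate is exponentially small in the total value of the ground set. This leaves open which losses come from the analysis, which from the algorithm, and which from the criterion itself.

We answer this question for both signs of $s$. Let $b$ be the largest value that an objective gives to one element. Our contributions are: (1) an algorithm, COOLSAT, with the optimal ratio for $s<0$ as a function of $|s|b$, together with the exact, strictly smaller, ratio of SOFTSAT; (2) the optimal ratio for the worst case $\min_iF_i$ as a function of $b\ln d/\mathrm{OPT}$, which is positive exactly when this quantity is below $1$; (3) the optimal exponent $e/(2e-1)$ for $s>0$ in polynomial time; (4) the optimal exponent $1/2$ for $s>0$ in quasi-polynomial time.

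Section 2 states the problem and analyses SOFTSAT. Section 3 treats negative $s$ and Section 4 positive $s$. The proofs are in the appendix.

**Related work.** The closest work is that of Malherbe and Scaman (2022). Their Proposition 4.3 gives SOFTSAT the ratio $\rho(|s|\bar\mu)$, where $\rho$ is the function in the abstract and $\bar\mu$ is the average-case optimum. Our algorithm replaces $\bar\mu$, which can grow linearly with the budget, by $b$. Kaya and Hashemi (2024) reach the same criterion from distributional robustness, and Anari et al. (2019) use it for online robust optimization.

For the worst case, Chekuri et al. (2010), Udwani (2018) and Spaeh and Miyauchi (2025) approach $1-1/e$ when there are few objectives or the elements are small. Rounding with submodular Chernoff bounds (Chekuri et al., 2010; Harvey & Olver, 2014) gives $1-1/e-O(\sqrt\kappa)$, where $\kappa=b\ln d/\mathrm{OPT}$. We find the exact curve. Barman et al. (2021) give tight ratios for concave functions of coverage counts, where the inner functions are modular.

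Our proofs use several known ideas. The potential in Section 3 is a pessimistic estimator in the sense of Raghavan (1988) and Young (1995). Its matroid version builds on Calinescu et al. (2011), and the outer loop is the subgradient method of Polyak (1967). Section 4 uses the enumeration of small samples (Lipton et al., 2003), random products (Berman & Schnitger, 1992), and tuples of questions as in fortification (Moshkovitz, 2014). Approximation problems of quasi-polynomial complexity are known elsewhere, for instance free games (Aaronson et al., 2014).

## 2. Problem Statement and Preliminaries

**Setup.** Let $\mathcal V$ have $n$ elements. Let $F=(F_1,\dots,F_d)$, with $d\ge2$, be non-decreasing submodular functions with $F_i(\emptyset)=0$, given by a value oracle. Arithmetic is counted at unit cost. We wish to approximate
$$\mu_s^\star=\max_{|S|\le K}\mu_s(F(S)),\qquad 1\le K\le n.$$
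An algorithm has *ratio* $r$ if it returns a feasible set of value at least $r\mu_s^\star$. Randomized algorithms must do so with probability at least $2/3$.

We write $\Delta(j|S)=F(S\cup\{j\})-F(S)\in\mathbb R^d$ and $b=\max_{i,j}F_i(\{j\})>0$. We also set
$$c=1-\frac1e,\qquad \theta=|s|b,\qquad \gamma=\frac{1-e^{-\theta}}{\theta},\qquad \rho=\rho(\theta)=-\frac1\theta\ln\big(1-c+ce^{-\theta}\big).$$
The function $\rho$ decreases from $c$ to $0$.

**Biased expectations.** The map $s\mapsto\mu_s(x)$ is non-decreasing and lies between $\min_ix_i$ and $\max_ix_i$. For $s<0$, the map $x\mapsto\mu_s(x)$ is concave and its gradient is a probability vector. Let $Q_p(x)$ be the $\lceil pd\rceil$-th smallest coordinate of $x$. At least a fraction $p$ of the coordinates are at most $Q_p(x)$, so
$$Q_p(x)\ge\mu_s(x)-\ln(1/p)/|s|\qquad(s<0).\tag{1}$$

**Preliminaries.** The natural first candidate is SOFTSAT, which $K$ times adds the element that increases $\mu_s$ most. Its ratio can be computed exactly.

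**Proposition 2.1.** *Let $s<0$. The infimum of the ratio of SOFTSAT over instances with $|s|b=\theta$ is $1-e^{-\gamma}$. This is strictly smaller than $\rho(\theta)$.*

| $\theta$ | $\to0$ | 1 | 2 | 4 |
|---|---|---|---|---|
| SOFTSAT, $1-e^{-\gamma}$ | 0.632 | 0.469 | 0.351 | 0.218 |
| Optimal, $\rho(\theta)$ | 0.632 | 0.510 | 0.395 | 0.242 |

## 3. The COOLSAT Algorithm

In this section $s<0$. We rescale the objectives so that $b=1$ and $s=-\theta$.

### 3.1. Definition of COOLSAT

SOFTSAT is too risk-averse in its early steps, when an imbalance between the objectives can still be repaired. COOLSAT raises its risk aversion gradually, along the schedule
$$\lambda(z)=\ln\big(1+(e^\theta-1)e^{z-1}\big),\qquad z\in[0,1].$$
This schedule satisfies
$$\lambda'=1-e^{-\lambda},\qquad \lambda(1)=\theta,\qquad \lambda(0)=(1-\rho)\theta.\tag{2}$$
The algorithm also measures each objective against a target $v_i$. The ideal targets are the values of an optimal set, which are unknown. So each greedy pass, or *sweep*, either succeeds or returns a direction in which the targets are too high.

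**Algorithm 1** SWEEP$(v,\eta)$

1. Set $S_0=\emptyset$.
2. For $t=0,\dots,K-1$:
   - let $w$ be the probability vector with $w_i\propto\exp\big(-\theta v_i+\lambda(\tfrac{t+1}K)(v_i-F_i(S_t))\big)$;
   - choose $j\in\mathcal V$ maximizing $\langle w,\Delta(j|S_t)\rangle$;
   - if $K\langle w,\Delta(j|S_t)\rangle<\langle w,v-F(S_t)\rangle-\eta$, return the vector $w$;
   - otherwise set $S_{t+1}=S_t\cup\{j\}$.
3. Return the set $S_K$.

**Algorithm 2** COOLSAT$(\eta)$

1. Set $v=0$.
2. Repeat $\lfloor dK^2/\eta^2\rfloor+1$ times:
   - run SWEEP$(v,\eta)$;
   - if it returns a vector $w$, set $v\leftarrow v-\eta w$;
   - if it returns a set, store it and set $v\leftarrow v+\eta\nabla\mu_{\rho s}(v)$;
   - project $v$ onto $[0,K]^d$.
3. Return the stored set $\hat S$ with the largest $\mu_s(F(\hat S))$.

### 3.2. Approximation Guarantees

**Control on biased expectations.** COOLSAT competes even with the larger optimum at parameter $\rho s$.

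**Theorem 3.1.** *Let $\varepsilon\in(0,1)$ and $\eta=\varepsilon\gamma/(2d)$. COOLSAT is deterministic, runs in time polynomial in $n,d,\theta$ and $1/\varepsilon$, and returns $|\hat S|\le K$ with*
$$\mu_s(F(\hat S))\ \ge\ (1-\varepsilon)\rho(\theta)\,\mu^\star_{\rho s}\ \ge\ (1-\varepsilon)\rho(\theta)\,\mu_s^\star .$$

**Theorem 3.2** (Matroids)**.** *Fix $\theta,\varepsilon>0$. If the feasible sets are the independent sets of a loopless matroid, given by an oracle, then a randomized polynomial-time algorithm has ratio $\rho(\theta)-\varepsilon$.*

The ratio cannot be improved, even when the optimum is much larger than a single element.

**Proposition 3.3.** *For all $\theta,\varepsilon>0$ and every integer $m\ge1$, achieving the ratio $\rho(\theta)+\varepsilon$ is NP-hard, even under the promise $\mu_s^\star=mb$.*

**Control on the worst case and on quantiles.** Let $\mathrm{OPT}=\max_{|S|\le K}\min_iF_i(S)$, and let
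$$\mathrm{kl}(\alpha,q)=\alpha\ln\frac\alpha q+(1-\alpha)\ln\frac{1-\alpha}{1-q}.$$
As $\alpha$ goes from $0$ to $c$, $\mathrm{kl}(\alpha,c)$ decreases from $1$ to $0$. For $\kappa\in(0,1)$, define $\alpha(\kappa)\in(0,c)$ by $\mathrm{kl}(\alpha(\kappa),c)=\kappa$. For $\kappa\ge1$, set $\alpha(\kappa)=0$.

**Theorem 3.4.** *Fix $\kappa>0$ and $\varepsilon>0$.*

*(i) Let $p\in[1/d,1)$ and suppose that $\mathrm{OPT}\ge b\ln(1/p)/\kappa$. One deterministic sweep, with $O(nK)$ evaluations of $F$, returns $|\hat S|\le K$ with*
$$Q_p(F(\hat S))\ge\alpha(\kappa)\,\mathrm{OPT}.$$
*For $p=1/d$, this is the ratio $\alpha(\kappa)$ for the worst case.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $\alpha(\kappa)+\varepsilon$ for the worst case on instances with $\mathrm{OPT}\ge b\ln d/\kappa$.*

Constant-factor approximability of the worst case therefore ends exactly at $\mathrm{OPT}=b\ln d$. The sweep in (i) needs no targets: it is a greedy pass with weights proportional to $e^{-\lambda((t+1)/K)F_i(S_t)}$. By Theorem 3.2, the ratio $\alpha(\kappa)-\varepsilon$ also holds for matroids.

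## 4. Positive Values of $s$

As $s$ goes from $0$ to $+\infty$, the criterion moves from the average to the maximum of the objectives. Both ends admit the ratio $1-1/e$, so one might expect a constant ratio in between. In fact the loss is polynomial in $d$, and small elements do not help. Let
$$\omega=\frac1{1+c}=\frac{e}{2e-1}=0.6126\ldots$$
The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

**Theorem 4.1** (Polynomial time)**.** *Let $s>0$.*

*(i) Run the greedy algorithm on each $F_i$ and on $\sum_iF_i$. The best of these $d+1$ sets has ratio $\Omega(d^{-\omega}/\ln d)$.*

*(ii) Under randomized ETH, no polynomial-time algorithm has ratio $\Omega(d^{-\omega+\varepsilon})$, for any $\varepsilon>0$.*

**Theorem 4.2** (Quasi-polynomial time)**.** *Let $s>0$ and fix $\varepsilon>0$.*

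*(i) A deterministic algorithm has ratio $\Omega(d^{-1/2-\varepsilon})$ and runs in time $(nd)^{O(\log^2d)}$.*

*(ii) Achieving the ratio $\Omega(d^{-1/2+\varepsilon})$ is NP-hard under randomized polynomial-time reductions.*

Both lower bounds hold for explicit weighted coverage functions with $sb\le\theta_0$, for any fixed $\theta_0>0$. Under randomized ETH, the exponents strictly between $1/2$ and $\omega$ are thus neither attainable in polynomial time nor NP-hard.

**Remark 4.3** (Origin of the exponents). Take $s=1$, and suppose that the optimum gives the value $\ln(d/r)$ to a hidden group of $r$ objectives. Maximizing the average collects about $r/d$. Maximizing one objective collects about $(d/r)^{c}/d$. These balance at $d^{-\omega}$. However, the factor $c$ is lost only when an objective needs a constant fraction of the optimal set. A logarithmic sample of that set then reveals information about the group, and quasi-polynomial time is enough to try every sample.

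## 5. Conclusion

We determined the approximability of the biased expectation of submodular objectives. For $s<0$, the threshold depends only on the risk aversion measured in units of one element, and a cooling schedule attains it. For $s>0$, there are two thresholds, one for polynomial and one for quasi-polynomial time. We did not optimize running times or run experiments. In particular, our matroid algorithm has a factor $d^{O(1/\varepsilon)}$ in its running time, and we do not know whether this can be avoided.

## A. Results Used in the Proofs

**Fact A.1** (Pipage rounding; Calinescu et al., 2011)**.** Let $R$ contain each element independently, with marginals in a matroid polytope. Let $h$ be non-decreasing and submodular. One can sample in polynomial time an independent set $S$ with $\mathbb Eh(S)\ge\mathbb Eh(R)$.

**Fact A.2** (Coverage; Feige, 1998; Feige et al., 2004)**.** Fix $\varepsilon>0$. Consider set systems in which each set covers a fraction $1/k$ of the points. It is NP-hard to distinguish the following two cases.

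- YES: some $k$ sets cover all the points.
- NO: for every $l$, any $l$ sets cover at most a fraction $1-e^{-l/k}+\varepsilon$.

The usual statement has the bound $1-(1-1/k)^l+\varepsilon$ for $l\le Bk$, with $B$ any constant. The form above follows because $k$ may be assumed large and the bound is trivial for $l\ge k\ln(1/\varepsilon)$. By concavity, the union of $M$ disjoint copies is an instance of the same kind, with $Mk$ in place of $k$.

**Fact A.3** (Gap 2-CSP)**.** For some $\varepsilon_0>0$, consider distinguishing satisfiable 2-CSP instances from those in which no assignment satisfies more than a fraction $1-\varepsilon_0$ of the constraints. This problem is NP-hard (Arora et al., 1998). Under ETH, it cannot be solved in time $g(k_0)N^{O(1)}$ for any computable $g$, where $k_0$ is the number of variables and $N$ is the instance size (Guruswami et al., 2024). Under randomized ETH, the same reduction excludes randomized algorithms.

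A *projection game* is a distribution over edges $(x,y,\pi)$, where $x\in X$, $y\in Y$, and $\pi$ maps labels of $x$ to labels of $y$. Its value is the largest probability, over labelings $(\sigma,\tau)$, that $\pi(\sigma_x)=\tau_y$.

**Fact A.4** (Rao, 2011)**.** If a projection game has value at most $1-\varepsilon$, its $r$-fold product has value at most $e^{-\Omega(\varepsilon^2r)}$, whatever the alphabet sizes.

## B. Proofs of the Theoretical Results

For $s<0$ we take $b=1$ throughout. We often use the following consequence of submodularity. For $w\ge0$ and all sets $S,S^\star$,
$$\sum_{j\in S^\star}\langle w,\Delta(j|S)\rangle\ \ge\ \langle w,F(S^\star)-F(S)\rangle.\tag{3}$$
We also use the chord bound $e^{-\lambda x}\le1-(1-e^{-\lambda})x$ for $x\in[0,1]$.

**Proof of Proposition 2.1.** *Guarantee.* Let $S$ be the current set and $w=\nabla\mu_s(F(S))$. By the chord bound, adding $j$ gains
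$$-\frac1\theta\ln\sum_iw_ie^{-\theta\Delta_i(j|S)}\ \ge\ \gamma\langle w,\Delta(j|S)\rangle.$$
By (3) and concavity, the best gain is at least $\gamma(\mu_s^\star-\mu_s(F(S)))/K$. After $K$ steps, the ratio is at least $1-e^{-\gamma}$.

*Tightness.* Take $\gamma'\in(\gamma,1)$, a large integer $m$, and $K$ much larger than $m$. Put
$$z_t=(m+1)\big(1-(1-\gamma'/K)^t\big),$$
so that $z_K\le m$. The elements are $o_1,\dots,o_K$ and $a_1,\dots,a_K$.

There is one objective for each sequence $(j_1,\dots,j_m)$ of distinct indices in $\{1,\dots,K\}$. For this objective, $o_{j_l}$ covers $[l-1,l]$, the other $o_j$ cover nothing, and $a_t$ covers $[z_{t-1},z_t]$. Its value is the total length covered. Then $b=1$, and $\{o_1,\dots,o_K\}$ attains $\mu_s^\star=m$.

Suppose that SOFTSAT has chosen $a_1,\dots,a_t$, so that all objectives equal $z_t$. Let $q=(m+1-z_t)/K$. The best remaining $a$-element is $a_{t+1}$, which gains $\gamma'q$. An element $o_j$ raises at most a fraction $q$ of the objectives, each by at most $1$. It therefore gains at most $-\frac1\theta\ln(1-\theta\gamma q)$, which is less than $\gamma'q$ for large $K$. So SOFTSAT ends with the value $z_K$. Let $K\to\infty$, then $m\to\infty$, then $\gamma'\to\gamma$.

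*Comparison.* For $z<1$ we have $\lambda(z)<\theta$, hence $\lambda'=1-e^{-\lambda}>\gamma\lambda$. Integrating gives $\lambda(1)>e^\gamma\lambda(0)$. By (2), this reads $\rho>1-e^{-\gamma}$. ∎

**Lemma B.1** (One sweep)**.** *If SWEEP$(v,\eta)$ returns a vector $w$, then $\langle w,v-F(S^\star)\rangle>\eta$ for every feasible $S^\star$. If it returns a set $S$, then $\mu_s(F(S))\ge\rho\,(\mu_{\rho s}(v)-\eta)$.*

*Proof.* By (3), the chosen element satisfies $K\langle w,\Delta(j|S_t)\rangle\ge\langle w,F(S^\star)-F(S_t)\rangle$. Comparing with the test gives the first claim.

For the second claim we use a general number $T$ of steps, which will also serve for matroids. Here $T=K$. Let $\lambda_t=\lambda(t/T)$ and $\delta_t=\lambda_{t+1}-\lambda_t$. By (2),
$$T\delta_t\le1-e^{-\lambda_{t+1}},\qquad\sum_t\delta_t=\rho\theta.$$
Define
$$\phi_{t,i}(S)=\frac1d\exp\big(-\theta v_i+\lambda_t(v_i-F_i(S))\big),\qquad\Phi_t=\sum_i\phi_{t,i}.$$
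Again by (2),
$$\Phi_0(\emptyset)=e^{-\rho\theta\mu_{\rho s}(v)},\qquad\Phi_T(S)=e^{-\theta\mu_s(F(S))}.\tag{4}$$
The chord bound gives
$$\Phi_{t+1}(S\cup\{j\})\le\Phi_{t+1}(S)-T\delta_t\langle\phi_{t+1}(S),\Delta(j|S)\rangle.\tag{5}$$

At step $t$, the weights $w$ are proportional to $\phi_{t+1}(S_t)$. If the sweep does not stop, then (5), the test, and $1-x\le e^{-x}$ give
$$\Phi_{t+1}(S_{t+1})\le\sum_i\phi_{t+1,i}(S_t)\big[1-\delta_t(v_i-F_i(S_t)-\eta)\big]\le e^{\eta\delta_t}\Phi_t(S_t).$$
Hence $\Phi_K(S_K)\le e^{\eta\rho\theta}\Phi_0(\emptyset)$, and (4) concludes. ∎

**Proof of Theorem 3.1.** Let $S^\star$ attain $\mu^\star_{\rho s}$, and let $v^\star=F(S^\star)\in[0,K]^d$. We claim that some sweep returns a set at a point $v$ with
$$\mu_{\rho s}(v)\ge\mu_{\rho s}^\star-\eta.\tag{6}$$
Suppose not. Then every update has the form $v\leftarrow v+\eta g$ with $\|g\|_2\le1$ and $\langle g,v^\star-v\rangle>\eta$. This follows from Lemma B.1 when $g=-w$, and from concavity when $g=\nabla\mu_{\rho s}(v)$. Each update thus lowers $\|v-v^\star\|_2^2$ by at least $\eta^2$, and the projection does not raise it. This is impossible, since its initial value is at most $dK^2$.

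Lemma B.1 now gives $\mu_s(F(\hat S))\ge\rho(\mu^\star_{\rho s}-2\eta)$. Some singleton gives the value $1$ to some objective, so
$$\mu^\star_{\rho s}\ge\mu_s^\star\ge-\frac1\theta\ln\Big(1-\frac{1-e^{-\theta}}d\Big)\ge\frac\gamma d.\tag{7}$$
Hence $2\eta\le\varepsilon\mu^\star_{\rho s}$. The bound on the running time follows from $\gamma\ge1/(1+\theta)$. ∎

**Proof of Theorem 3.2.** Let $K$ be the rank. All optima are now taken over independent sets. We first show how to find, with high probability and in time polynomial in $n,d$ and $1/\eta$, an independent set $\hat S$ with
$$e^{-\theta\mu_s(F(\hat S))}\le e^{-\rho\theta\mu^\star_{\rho s}}+(5\theta+1)\eta.\tag{8}$$

*The sweep.* Let $\eta\le1$, $v\in[0,K]^d$ and $T=\lceil K^2/\eta\rceil$. Since $v\ge0$ and $\lambda_t\le\theta$, we have $0<\Phi_t\le1$. We construct the laws of random sets $R_0=\emptyset,R_1,\dots,R_T$. At step $t$, define the random variables
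$$a_j=\langle\phi_{t+1}(R_t),\Delta(j|R_t)\rangle\in[0,1],\qquad y=\langle\phi_{t+1}(R_t),v-F(R_t)\rangle\in[-n,n].$$
Draw independent copies of $R_t$. Write $\hat a_j,\hat y,\hat\phi$ for the averages of $a_j,y,\phi_{t+1}(R_t)$ over this common sample. Let $B_t$ be an independent set maximizing $\sum_{j\in B_t}\hat a_j$.

If $\sum_{j\in B_t}\hat a_j<\hat y-\eta\|\hat\phi\|_1$, return $w=\hat\phi/\|\hat\phi\|_1$. Averaging (3) over the sample shows that $\langle w,v-F(S^\star)\rangle>\eta$ for every independent $S^\star$.

Otherwise, form $R_{t+1}$ by adding to $R_t$ each element of $B_t$ independently with probability $1/T$. By Hoeffding's inequality, polynomially many samples ensure, with high probability throughout the algorithm, that $|\hat a_j-\mathbb Ea_j|\le\eta/K$ and $|\hat y-\mathbb Ey|\le\eta$. Then $\sum_{j\in B_t}\mathbb Ea_j\ge\mathbb Ey-3\eta$.

Each $j\in B_t$ is the only element drawn with probability at least $(1-K/T)/T$, and adding elements never raises $\Phi_{t+1}$. So (5) gives
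$$\mathbb E\Phi_{t+1}(R_{t+1})\le\mathbb E\Phi_{t+1}(R_t)-\delta_t(\mathbb Ey-4\eta)\le\mathbb E\Phi_t(R_t)+4\eta\delta_t,$$
where the last step uses $1-x\le e^{-x}$. Summing, $\mathbb E\Phi_T(R_T)\le\Phi_0(\emptyset)+4\eta\theta$.

The set $R_T$ has independent coordinates. Its marginals are at most $\frac1T\sum_t\mathbf 1_{B_t}$, so they lie in the matroid polytope. The function $1-\Phi_T$ is non-decreasing and submodular, being an average of increasing concave functions of the $F_i$. We apply Fact A.1 polynomially many times and return the best outcome $S$. By Markov's inequality, with high probability,
$$\Phi_T(S)\le\Phi_0(\emptyset)+(4\theta+1)\eta.$$

Run Algorithm 2 with this sweep. The proof of (6) is unchanged. The map $x\mapsto e^{-\rho\theta x}$ is decreasing and $\theta$-Lipschitz on $\mathbb R_+$, so (4) and (6) give (8).

*From additive to relative error.* Assume $\varepsilon\le1/2$, and write $\mu^\star=\mu_s^\star\le K$. Let $\theta'$ be the largest of $\theta,\theta/2,\theta/4,\dots$ with $\theta'\mu^\star\le2\ln d/\varepsilon$. There are $O(\log(2+\theta K))$ candidates. We try them all and keep the best set for $\mu_s$.

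Apply (8) with the parameter $-\theta'$ and the additive error $\zeta=\varepsilon(1-e^{-\theta})d^{-1-2/\varepsilon}$. By (7) and the choice of $\theta'$, we have $\theta'\mu^\star\ge(1-e^{-\theta})/d$. Hence $\zeta\le\varepsilon\theta'\mu^\star e^{-\theta'\mu^\star}$. Monotonicity in $s$ then yields
$$e^{-\theta'\mu_{-\theta'}(F(\hat S))}\le e^{-\rho(\theta')\theta'\mu^\star}(1+\varepsilon\theta'\mu^\star),$$
so $\mu_{-\theta'}(F(\hat S))\ge(\rho(\theta)-\varepsilon)\mu^\star$.

If $\theta'=\theta$ we are done. Otherwise $\ln d/\theta'<\varepsilon\mu^\star$, and (1) with $p=1/d$ gives
$$\mu_s(F(\hat S))\ge\min_iF_i(\hat S)\ge(\rho(\theta)-2\varepsilon)\mu^\star.$$
Rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Proposition 3.3.** Take $M=\lceil m/\varepsilon'\rceil$ disjoint copies of an instance of Fact A.2 with a small error $\varepsilon'$. The elements are the sets, and $K=Mk$. There is one objective for each sequence of $m$ points lying in distinct copies, and it counts how many of these points are covered. Thus $b=1$. In the YES case, some feasible set gives the value $m$ to every objective.

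In the NO case, a feasible set $S$ covers at most a fraction $c+\varepsilon'$ of all the points. Generate a uniformly random objective one point at a time. Given the previous points, the next one is covered with probability at most
$$\frac{c+\varepsilon'}{1-m/M}\le q:=c+2\varepsilon'.$$
So the value of a random objective at $S$ is stochastically dominated by $\mathrm{Bin}(m,q)$. Consequently
$$\mu_s(F(S))\le-\frac m\theta\ln(1-q+qe^{-\theta}),$$
which is less than $(\rho+\varepsilon)m$ when $\varepsilon'$ is small. ∎

**Proof of Theorem 3.4.** (i) We may assume $\kappa<1$. Let $\alpha=\alpha(\kappa)$ and choose
$$\theta=\ln\frac{c(1-\alpha)}{(1-c)\alpha}>0.$$
Then $\theta\rho=\ln\frac{1-\alpha}{1-c}$, and therefore $\theta(\rho-\alpha)=\mathrm{kl}(\alpha,c)=\kappa$.

Consider SWEEP with $\eta=0$ and all targets equal to OPT. Some feasible set has $F(S^\star)\ge v$, so by Lemma B.1 the sweep returns a set. Its normalized weights do not depend on OPT, so it can be run without the test and without knowing OPT. By Lemma B.1 and (1),
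$$Q_p(F(\hat S))\ge\rho\,\mathrm{OPT}-\frac{\ln(1/p)}\theta\ge\Big(\rho-\frac\kappa\theta\Big)\mathrm{OPT}=\alpha\,\mathrm{OPT}.$$
For matroids, use Theorem 3.2 with the same $\theta$, together with $\mu_s^\star\ge\mathrm{OPT}$.

(ii) Choose $\alpha'<c$ with $\alpha(\kappa)<\alpha'<\alpha(\kappa)+\varepsilon$. Use the construction of Proposition 3.3, with $\varepsilon'$ so small that $\kappa':=\mathrm{kl}(\alpha',q)<\kappa$. Take $m=\lceil C\ln N\rceil$, where $N$ is the size of the coverage instance. Instead of using all the objectives, draw $d=\lfloor e^{\kappa m}\rfloor$ of them independently. The instance has polynomial size.

In the YES case, $\mathrm{OPT}=m\ge b\ln d/\kappa$. In the NO case, fix a feasible set $S$. By the domination above and Stirling's formula, each drawn objective is at most $\alpha'm$ with probability at least $e^{-(\kappa'+o(1))m}$. The probability that none is so small is at most $\exp(-e^{(\kappa-\kappa'-o(1))m})$.

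There are at most $2^{MN}$ sets $S$. For a large constant $C$, a union bound shows that $\mathrm{OPT}\le\alpha'm$ with probability $1-o(1)$. An algorithm with ratio $\alpha(\kappa)+\varepsilon$ would distinguish the two cases. ∎

**Notation for $s>0$.** We now rescale so that $s=1$, and drop $s$ from the notation. Let
$$G(S)=\sum_i\big(e^{F_i(S)}-1\big),\qquad\text{so that}\qquad\mu(F(S))=\ln\big(1+G(S)/d\big).$$
Let $S^\star$ be optimal with $|S^\star|=K$, and write $G^\star,\mu^\star$ for its values. Write $\hat G,\hat\mu$ for the values of the best set found. By concavity of the logarithm,
$$\mu^\star/\hat\mu\le G^\star/\hat G.\tag{9}$$
Finally, let $V=\max_i\max_{|S|\le K}F_i(S)$ and $A=\max_{|S|\le K}\sum_iF_i(S)$.

**Proof of Theorem 4.1(i).** The greedy guarantees give $\hat G\ge cA$ and $1+\hat G\ge e^{cV}$. Since $e^x-1\le xe^V$ on $[0,V]$, we obtain
$$G^\star\le Ae^V\le\frac{\hat G}c(1+\hat G)^{1/c},\qquad\mu^\star\le V\le\frac{\hat\mu+\ln d}{c}.\tag{10}$$
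Note that $c\omega=1-\omega$. If $\hat G\le d^{c\omega}$, then (9) and (10) give $\mu^\star/\hat\mu=O(d^\omega)$. Otherwise $\hat\mu\ge d^{-\omega}/2$, and (10) gives $\mu^\star/\hat\mu=O(d^\omega\ln d)$. ∎

**Proof of Theorem 4.2(i).** The algorithm keeps the best of the $d+1$ greedy sets and of the sets generated below. By (9) and (10), its ratio is a constant if $\hat G<1$ or $V>4\ln d$. So assume that $\hat G\ge1$ and $V\le4\ln d$. Let $\eta=\varepsilon\ln d$, with $\varepsilon\le1$.

*Residual objectives.* Let $B_i$ consist of the first $\lfloor K/4\rfloor$ elements of the greedy run on $F_i$. Put
$$a_i=F_i(B_i),\qquad g_i(S)=F_i(S\cup B_i)-a_i,\qquad h_i=g_i(S^\star).$$
Then $g_i\le F_i$ and $F_i(S^\star)\le a_i+h_i$. Greedy gains are non-increasing, so every marginal value $g_i(j|S)$ is at most $4V/K$. The rest of the run is a greedy run on $g_i$ with at least $3K/4$ steps, so it gains at least $(1-e^{-3/4})h_i\ge h_i/2$. Therefore
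$$e^{a_i+h_i/2}\le1+\hat G\le2\hat G.\tag{11}$$

*Classes.* The objectives with $F_i(S^\star)\le1$ contribute at most $2A\le4\hat G$ to $G^\star$. Group the others into $O(\varepsilon^{-2})$ classes by rounding $a_i$ and $h_i$ down to multiples of $\eta$. Fix a nonempty class $I$ with rounded values $(a,h)$. Note that $|I|\le A\le2\hat G$.

*The search.* For each multiple $h$ of $\eta$ in $[0,4\ln d]$, the algorithm performs the following branching search, starting from $J=\{1,\dots,d\}$. It runs $K$ greedy steps on $\bar g=\frac1{|J|}\sum_{i\in J}g_i$ and records the resulting set. If this set has value at least $c(h-3\eta)$, the branch *succeeds*.

Otherwise $h>3\eta$, and by the usual greedy recursion some prefix $S$ of the run satisfies
$$\bar g(S)+K\max_j\bar g(j|S)<h-3\eta.\tag{12}$$
The algorithm then branches over all sequences $j_1,\dots,j_m\in\mathcal V$, where $m=\lceil C\varepsilon^{-2}\ln d\rceil$ for a large constant $C$. In each branch it computes
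$$\hat u_i=g_i(S)+\frac Km\sum_{l=1}^mg_i(j_l|S)$$
and continues with $J'=\{i\in J:\hat u_i>h-\eta\}$, if this set is nonempty. The depth is limited to $\lceil4\ln d/\varepsilon\rceil+2$, so the total time is $(nd)^{O(\varepsilon^{-3}\log^2d)}$.

*Some branch succeeds with $J\supseteq I$.* Suppose that $J\supseteq I$ and that (12) holds. Let
$$u_i=g_i(S)+\sum_{j\in S^\star}g_i(j|S)\ge0.$$
By submodularity, $u_i\ge h$ for $i\in I$. By (12), the average of $u_i$ over $J$ is less than $h-3\eta$. Hence the fraction of $i\in J$ with $u_i\ge h-2\eta$ is at most
$$\frac{h-3\eta}{h-2\eta}\le1-\frac\varepsilon4.$$
If the $j_l$ are drawn uniformly from $S^\star$, then $\mathbb E\hat u_i=u_i$, and each $Kg_i(j_l|S)$ lies in $[0,16\ln d]$. By Hoeffding's inequality and a union bound, some sequence has $|\hat u_i-u_i|<\eta$ for all $i$. For this sequence, $I\subseteq J'$ and $|J'|\le(1-\varepsilon/4)|J|$. Since $I$ is nonempty, this can happen at most $4\ln d/\varepsilon$ times before the branch succeeds.

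*Conclusion.* The successful set has $\bar g\ge h/2-2\eta$. By Jensen's inequality and $g_i\le F_i$, we have $\hat G\ge|J|(e^{\bar g}-1)\ge|I|(e^{\bar g}-1)$. Thus
$$|I|\,e^{h/2-2\eta}\le\hat G+|I|\le3\hat G.$$
Multiplying by (11), the class contributes at most $|I|e^{a+h+2\eta}\le6d^{4\varepsilon}\hat G^2$ to $G^\star$. Hence $G^\star=O(\varepsilon^{-2}d^{4\varepsilon}\hat G^2)$.

If $\hat G\le\sqrt d$, then (9) gives $\mu^\star/\hat\mu=O(\varepsilon^{-2}d^{1/2+4\varepsilon})$. Otherwise $\hat\mu\ge1/(2\sqrt d)$, while $\mu^\star\le4\ln d$. Rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Theorems 4.1(ii) and 4.2(ii).** The two reductions differ only in Step 4. Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and put $\nu=\varepsilon^{1+1/\varepsilon^2}/e$. We choose a constant $\delta>0$ and an integer constant $t$ such that
$$\frac2{t\varepsilon}+\frac{3\sqrt\delta}\varepsilon\le\nu.\tag{13}$$

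*Step 1: the game.* Start from an instance of Fact A.3, of size $N$ and with $k_0$ variables. Form its constraint–variable game. Split each variable into as many identical copies as it has occurrences, and send each question to a random copy. This keeps the value and makes both marginals uniform. By Fact A.4, a constant power of this game has value $1$ in the YES case and at most $\delta$ in the NO case. Call its sides $X_0$ and $Y$. Both have size bounded by a function of $k_0$.

Now let $X=X_0^t$, with tuples of labels. To draw an edge, draw an old edge $(x_0,y,\pi)$, place $x_0$ in a uniformly random position, and fill the other positions independently and uniformly. The constraint applies $\pi$ to the label in that position. The marginals remain uniform. The value is unchanged, because against a fixed labeling of $Y$ the best response is coordinatewise.

For $g:X\to\mathbb R$, let $g_l$ be its conditional expectation given the $l$-th coordinate. The centered $g_l$ are orthogonal projections of $g$ onto orthogonal subspaces. So Jensen's inequality gives
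$$\mathrm{Var}_y\big(\mathbb E[g(x)\mid y]\big)\le\frac1t\sum_{l=1}^t\mathrm{Var}(g_l)\le\frac{\mathrm{Var}(g)}t.\tag{14}$$

*Step 2: the basic functions.* Satisfiability of the 2-CSP is in NP. So Fact A.2, with error $\varepsilon$, gives a coverage instance that is YES or NO together with the game. Write $\mathrm{cov}$ for the fraction of points covered.

The ground set $\mathcal V$ consists of the triples $(x,\sigma,C)$, where $x\in X$, $\sigma$ is a label of $x$, and $C$ is a set of the coverage instance. Let $K=k|X|$. For $y\in Y$ and a set $H$ of labels of $y$, define
$$f_{y,H}(S)=\mathbb E_{(x,\pi)\mid y}\ \mathrm{cov}\{C:(x,\sigma,C)\in S\text{ for some }\sigma\text{ with }\pi(\sigma)\in H\}.$$
This is a weighted coverage function with values in $[0,1]$ and singleton values at most $1/k$. A *random* $H$ contains each label independently with probability $\varepsilon$.

In the YES case, take a perfect labeling $(\sigma,\tau)$ and a cover by $k$ sets. Let $S^\star$ consist of the triples $(x,\sigma_x,C)$ with $C$ in the cover. Then $|S^\star|=K$, and $f_{y,H}(S^\star)=1$ whenever $\tau_y\in H$.

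*Step 3: the NO case.* We claim that, for $|S|\le K$, uniform $y$ and random $H$,
$$\mathbb P\big(f_{y,H}(S)>5\varepsilon\big)\le\nu.\tag{15}$$
Let $kL_x$ be the number of triples of $S$ with first coordinate $x$, so that $\mathbb EL_x\le1$. Call $x$ *light* if $L_x\le1/\varepsilon$, and *heavy* otherwise. Define
$$m(y,\tau)=\frac1k\,\mathbb E_{(x,\pi)\mid y}\big[\mathbf 1\{x\text{ light}\}\cdot\#\{(\sigma,C):(x,\sigma,C)\in S,\ \pi(\sigma)=\tau\}\big].$$
Each set covers a fraction $1/k$ of the points, so
$$f_{y,H}(S)\le\mathbb P(x\text{ heavy}\mid y)+\sum_{\tau\in H}m(y,\tau).$$
We discard three kinds of $y$.

- Those with $\mathbb P(x\text{ heavy}\mid y)>2\varepsilon$. The indicator of heaviness has mean and variance at most $\varepsilon$. By (14) and Chebyshev's inequality, these $y$ have measure at most $1/(t\varepsilon)$.
- Those with $\sum_\tau m(y,\tau)>2$. This sum is the conditional expectation of $L_x\mathbf 1\{x\text{ light}\}$, which has mean at most $1$ and variance at most $1/\varepsilon$. These $y$ also have measure at most $1/(t\varepsilon)$.
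- Those with $\max_\tau m(y,\tau)>\sqrt\delta$. Let each light $x$ take the label of each of its triples with probability $\varepsilon/k$, and an arbitrary label otherwise. Let each $y$ take a label maximizing $m(y,\cdot)$. This strategy has value at least $\varepsilon\,\mathbb E_y\max_\tau m(y,\tau)$, and at most $\delta$. So these $y$ have measure at most $\sqrt\delta/\varepsilon$.

For every other $y$, the sum $\sum_{\tau\in H}m(y,\tau)$ has mean at most $2\varepsilon$ and variance at most $2\varepsilon\sqrt\delta$. It exceeds $3\varepsilon$ with probability at most $2\sqrt\delta/\varepsilon$. With (13), this proves (15).

*Step 4: products.* A random objective is
$$f=\frac1\ell\sum_{l=1}^\ell f_{y_l,H_l},$$
with independent random sets $H_l$. There are two variants.

- For Theorem 4.2, the $y_l$ are independent and uniform, and $\ell$ is the least integer with $\varepsilon^{-\ell}\ge n$. Put $a=1$.
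- For Theorem 4.1, the $y_l$ list every vertex of $Y$ equally often, and $\ell$ is the least multiple of $|Y|$ with $\varepsilon^{-\ell}\ge n$. Put $a=c$.

In the NO case, every such $f$ and every feasible $S$ satisfy
$$f(S)\le a+\varepsilon.\tag{16}$$
This is trivial in the first variant. In the second, Fact A.2 and concavity give $f(S)\le\mathbb E_x[1-e^{-L_x}]+\varepsilon\le c+\varepsilon$.

Let $D=\varepsilon^{-\ell/\varepsilon}$, so that $n\le D^\varepsilon$. Draw $D$ independent objectives $f_1,\dots,f_D$.

In the YES case, each has $f_i(S^\star)=1$ with probability at least $\varepsilon^\ell=D^{-\varepsilon}$. With probability $1-o(1)$, at least $D^{1-\varepsilon}/2$ of them do.

In the NO case, fix a feasible $S$. If $f(S)>6\varepsilon$, then at least $\varepsilon\ell$ of its $\ell$ independent terms exceed $5\varepsilon$. By (15), the expected number of such terms is at most $\nu\ell$ in both variants. The Chernoff bound gives
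$$\mathbb P(f(S)>6\varepsilon)\le(e\nu/\varepsilon)^{\varepsilon\ell}=1/D.$$
So $n$ or more of the $f_i$ exceed $6\varepsilon$ at $S$ with probability at most $\binom Dn D^{-n}\le1/n!$. By a union bound over $2^n$ sets, with probability $1-o(1)$ every feasible $S$ has fewer than $n$ such objectives.

*Step 5: the gap.* Put $v=(\ln D)/a$ and $F_i=vf_i$. Add zero objectives until there are $d=\lceil D^{1+1/a}\rceil$ in total. In the YES case, for large $D$,
$$G^\star\ge\tfrac12D^{1-\varepsilon}(D^{1/a}-1),\qquad\text{so}\qquad\mu^\star\ge D^{-\varepsilon}/10.$$
In the NO case, (16) gives
$$G^\star\le De^{6\varepsilon v}+D^\varepsilon e^{(a+\varepsilon)v}\le2D^{1+10\varepsilon},\qquad\text{so}\qquad\mu^\star\le2D^{10\varepsilon-1/a}.$$
The two cases differ by a factor at least $D^{1/a-11\varepsilon}/20=d^{1/(1+a)-O(\varepsilon)}$.

For $a=1$, the exponent is $1/2$ and the reduction takes polynomial time. This proves Theorem 4.2(ii).

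For $a=c$, the exponent is $\omega$. Here $D\le(n\varepsilon^{-|Y|})^{1/\varepsilon}$, so the reduction takes time $g(k_0)N^{O(1)}$ for a computable $g$. A polynomial-time algorithm with a better exponent would therefore contradict Fact A.3. This proves Theorem 4.1(ii).

Finally, $b\le v/k$ and $v=O(\ln n+|Y|)$. Replacing the coverage instance by $M$ disjoint copies multiplies both $k$ and $n$ by $M$. A polynomially large $M$ thus makes $b$ smaller than any fixed $\theta_0$. ∎
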